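\documentclass[a4paper,11pt]{article}

\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\newcommand{\Lo}{\mathsf{L}}
\newcommand{\Up}{\mathsf{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\FL}{\mathcal{F}_L(U)}
\newcommand{\id}{\mathrm{id}}

\setlist[enumerate]{itemsep=0pt, topsep=2pt}

\title{A direct proof of the correspondence theorem for $L$-fuzzy rough approximations on complete De~Morgan Heyting algebras}
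\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J\"arvinen and Kondo proved that, over a complete De~Morgan Heyting algebra, the upper approximation operator lies below a finite composition of approximation operators as soon as it does so on singletons. We prove this in one paragraph from the definitions, with no auxiliary lemmas. The same argument covers reflexive, symmetric and transitive relations, which they treated separately. We also obtain their three single-axiom theorems from one equation. This equation implies the operator inequalities which those theorems assume, and it corrects the axiom proposed for a combination of five properties.

\smallskip\noindent
\textbf{Keywords:} fuzzy rough set, $L$-fuzzy relation, correspondence, single axiom, De~Morgan Heyting algebra
\end{abstract}

\section{Introduction}

In the rough set theory of Z.~Pawlak \cite{Pawlak82}, a subset of a universe $U$ is described by a lower and an upper approximation, both determined by an equivalence on $U$. D.~Dubois and H.~Prade \cite{Dubois90} extended these approximations to fuzzy sets and fuzzy relations. Following J.~A.~Goguen \cite{Goguen67}, the membership degrees may be taken from a complete lattice $L$. The case of a complete Heyting algebra with an antitone involution was studied by B.~Pang, J.-S.~Mi and W.~Yao \cite{Pang19}, and it is the setting of this note.

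A correspondence translates a property of a relation into an inequality for its approximation operators $\Up$ and $\Lo$. J.~J\"arvinen and M.~Kondo \cite[Theorem~3.2]{JK24} found a common source for several such results. Let $I_y$ denote the singleton at $y$, and let $\cS$ be a finite composition of $\Up$ and $\Lo$. Their theorem states that
\begin{equation}\label{eq:main}
(\forall y \in U)\ \Up(I_y) \leq \cS(I_y)
\quad\Longrightarrow\quad
(\forall A \colon U \to L)\ \Up(A) \leq \cS(A).
\end{equation}
Their proof writes $A$ as a join of singletons weighted by constants, moves the join and the constants out of $\Up$, and then moves them into $\cS$. This requires the preservation of joins by $\Up$, a rule for constants for each of $\Up$ and $\Lo$, an inductive lemma extending these rules to $\cS$, and the monotonicity of $\cS$.

We do not decompose $A$. The steps just listed are replaced by one observation: for a fixed $a \in L$, the relation $s \wedge a \leq t$ is compatible with all joins and meets. The two approximation operators then need not be distinguished. Moreover, the left-hand side of \eqref{eq:main} may be the upper approximation of any relation. Hence the separate arguments in \cite[Propositions~3.5, 3.8 and~3.12]{JK24} are no longer needed.

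The ideas behind this proof are known in other contexts. Testing an inequality on a least possible argument is the method of minimal valuations in modal correspondence theory; see \cite{Conradie17}. Preserving the above relations amounts to monotonicity with respect to graded inclusion, as used by R.~B\v{e}lohl\'avek \cite{Belohlavek01} for closure operators. The passage from $I_y$ to $A$ is a Yoneda argument in the sense of F.~W.~Lawvere \cite{Lawvere73}. Graded monotonicity is related to the rule for constants in \cite[Lemma~3.1]{JK24} as enrichment is to tensorial strength \cite{Kock72}. The gain from using the former is that it can be read off the definitions and passes immediately to compositions.

A second theme of \cite{JK24} is the description of approximation operators by a single axiom, which goes back to G.~Liu \cite{Liu13}. Such axioms were given for mediate, Euclidean and adjoint relations in \cite{Pang19}. Over complete Heyting algebras, Pang and Mi \cite{Pang20} covered also serial, reflexive, symmetric and transitive relations, and combinations of all these types. Theorems~4.2, 4.6 and~4.8 of \cite{JK24} give general axioms for an operator which is assumed to have certain upper and lower bounds. The bounds enter the right-hand side of the axiom through meets and joins. We move the joins to the left-hand side, and the assumption becomes a consequence of the axiom. This yields the three theorems together. It also repairs \cite[Corollary~4.9]{JK24}, which fails as stated. Our references to statements of \cite{JK24} are to its arXiv version.

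Section~\ref{sec:prelim} fixes the notation. In Section~\ref{sec:corr} we prove \eqref{eq:main} and derive seven correspondences. Single axioms are treated in Section~\ref{sec:axioms}, which is followed by a few closing remarks. None of the proofs depends on a cited result.

\section{Preliminaries}\label{sec:prelim}

A \emph{complete De~Morgan Heyting algebra} is a complete lattice $L$ with an antitone involution $'$ in which the \emph{join-infinite distributive law}
\begin{equation}\label{eq:JID}\tag{JID}
a \wedge {\bigvee}_i b_i = {\bigvee}_i (a \wedge b_i)
\end{equation}
holds. The involution interchanges arbitrary joins and meets. The greatest $c$ with $a \wedge c \leq b$ is denoted by $a \Rightarrow b$. We fix such an algebra $L$ and a nonempty set $U$. Either may be infinite.

An \emph{$L$-set} is a map $U \to L$, and $\FL$ is the set of these maps. We write $\overline{a}$ for the $L$-set with constant value $a$. The \emph{singleton} $I_y$ has the value $1$ at $y$ and $0$ elsewhere. An \emph{$L$-relation} is a map $U \times U \to L$, and an \emph{operator} is a map $\FL \to \FL$. The order, joins, meets and $'$ are extended pointwise to all these maps. Composition of operators is written by juxtaposition, and $\id$ is the identity operator.

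\begin{definition}[\cite{Pang19}]
The \emph{upper} and \emph{lower approximation operators} of an $L$-relation $R$ are given by
\begin{equation}\label{eq:def}
\Up_R(A)(x) = {\bigvee}_z \big(R(x,z) \wedge A(z)\big)
\quad\text{and}\quad
\Lo_R(A)(x) = {\bigwedge}_z \big(R(x,z)' \vee A(z)\big).
\end{equation}
\end{definition}

Substituting $A = I_y$ gives
\begin{equation}\label{eq:single}
\Up_R(I_y)(x) = R(x,y),
\end{equation}
so $\Up_R$ determines $R$. Two operators $\cU$ and $\cL$ are \emph{dual} if $\cL(A) = \cU(A')'$ for every $A \in \FL$. By the De~Morgan laws, $\Up_R$ and $\Lo_R$ are dual.

\section{Correspondence results}\label{sec:corr}

Throughout this section, $R$ is an $L$-relation, and $\Up$ and $\Lo$ stand for $\Up_R$ and $\Lo_R$.

\subsection{The general theorem}

By \eqref{eq:single}, the implication \eqref{eq:main} is the case $Q = R$ of (1)$\Rightarrow$(2) below.

\begin{theorem}\label{thm:corr}
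Let $\cS$ be a finite composition of $\Up$ and $\Lo$, and let $Q$ be any $L$-relation. The following are equivalent:
\begin{enumerate}[label={\rm (\arabic*)}]
\item $Q(x,y) \leq \cS(I_y)(x)$ for all $x,y \in U$;
\item $\Up_Q(A) \leq \cS(A)$ for all $A \in \FL$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking $A = I_y$ in (2) gives (1). Assume (1), and fix $A \in \FL$ and $y \in U$. For $s,t \in L$, write $s \preceq t$ if $s \wedge A(y) \leq t$, and extend $\preceq$ pointwise to $L$-sets. This relation is reflexive. If $s_i \preceq t_i$ for all $i$, then $\bigwedge_i s_i \preceq \bigwedge_i t_i$ and, by \eqref{eq:JID}, $\bigvee_i s_i \preceq \bigvee_i t_i$. The operators $\Up$ and $\Lo$ only form joins and meets of constants and values of their argument. They therefore preserve $\preceq$, and so does their composition $\cS$. Since $I_y$ vanishes outside $y$, we have $I_y \preceq A$. Hence $\cS(I_y) \preceq \cS(A)$, and for every $x \in U$,
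\[
Q(x,y) \wedge A(y) \ \leq\ \cS(I_y)(x) \wedge A(y) \ \leq\ \cS(A)(x).
\]
Taking the join over $y$ gives (2).
\end{proof}

The one appeal to \eqref{eq:JID} cannot be avoided, even for $Q = R$ and $\cS = \Up\Up$.

\begin{example}
In this example only, let $L$ be any complete lattice, and let $a$ and $b_i$, $i \in J$, be elements of $L$. Form $U$ by adding two new points $p,q$ to $J$. Put $R(p,i) = b_i$, $R(i,i) = R(i,q) = 1$ and $R(p,q) = \bigvee_i b_i$, and let all other values be $0$. Then $R(x,y) \leq \bigvee_i (R(x,i) \wedge R(i,y))$ for all $x,y$, so $\Up(I_y) \leq \Up\Up(I_y)$ for all $y$. For $A = \overline{a} \wedge I_q$, the inequality $\Up(A)(p) \leq \Up\Up(A)(p)$ reads $a \wedge \bigvee_i b_i \leq \bigvee_i (a \wedge b_i)$. This is the nontrivial half of \eqref{eq:JID}.
\end{example}

\subsection{Seven types of relations}

Let $\Delta(x,y) = I_y(x)$ and $R^2(x,y) = \bigvee_z (R(x,z) \wedge R(z,y))$. The properties in the next proposition are defined as in \cite{JK24}. Note that symmetry in this sense differs from the condition $R(x,y) = R(y,x)$.

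\begin{proposition}\label{prop:table}
In each row of the following table, the defining condition holds for all values of its free variables if and only if the operator inequality holds.
\begin{center}\upshape
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
Property of $R$ & Defining condition & Inequality \\
\hline
reflexive & $R(x,x) = 1$ & $\id \leq \Up$ \\
symmetric & $R(x,z)' \vee R(z,x) = 1$ & $\id \leq \Lo\Up$ \\
transitive & $R^2(x,y) \leq R(x,y)$ & $\Up\Up \leq \Up$ \\
mediate & $R(x,y) \leq R^2(x,y)$ & $\Up \leq \Up\Up$ \\
functional & $R(x,y) \leq \bigwedge_{z \neq y} R(x,z)'$ & $\Up \leq \Lo$ \\
Euclidean & $R(x,z) \wedge R(z,y)' \leq R(x,y)'$ & $\Up \leq \Lo\Up$ \\
adjoint & $\bigwedge_z \bigvee_{w \neq y} (R(x,z)' \vee R(z,w)) \leq R(x,y)'$ & $\Up \leq \Up\Lo$ \\
\hline
\end{tabular}
\end{center}
\end{proposition}

\begin{proof}
We have $\id = \Up_\Delta$ and, by \eqref{eq:JID}, $\Up\Up = \Up_{R^2}$. Every inequality in the table thus has the form $\Up_Q \leq \cS$, and by Theorem~\ref{thm:corr} it means that $Q(x,y) \leq \cS(I_y)(x)$ for all $x,y$. From \eqref{eq:def} and \eqref{eq:single},
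\begin{align*}
\Up\Up(I_y)(x) &= R^2(x,y), &
\Lo\Up(I_y)(x) &= {\bigwedge}_z \big(R(x,z)' \vee R(z,y)\big), \\
\Lo(I_y)(x) &= {\bigwedge}_{z \neq y} R(x,z)', &
\Up\Lo(I_y)(x) &= {\bigvee}_z \big(R(x,z) \wedge {\bigwedge}_{w \neq y} R(z,w)'\big).
\end{align*}
Substitution gives the first five conditions directly, and the last two after applying $'$ to both sides. In the last row we also move $R(x,z)'$ inside the join over $w \neq y$, which is allowed if $|U| \geq 2$. If $|U| = 1$, then both the adjoint condition and $R(x,y) \leq \Up\Lo(I_y)(x)$ hold for every $R$.
\end{proof}

\section{From operators to {\em L}-relations}\label{sec:axioms}

We now start from an operator and ask whether it comes from a relation of a prescribed type. The recovery of the relation in the next proof is the standard one. It is used in \cite{JK24}, and it is a case of the description of homomorphisms between free quantale modules \cite[Theorem~5.19]{Russo10}. What differs from \cite{JK24} is the position of $\cT$.

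\begin{theorem}\label{thm:axiom}
For arbitrary operators $\cU$, $\cS$ and $\cT$, the following are equivalent:
\begin{enumerate}[label={\rm (\arabic*)}]
\item $\cT \leq \cU \leq \cS$, and $\cU = \Up_R$ for a unique $L$-relation $R$;
\item for all $a \in L$ and all families $\{A_i\} \subseteq \FL$,
\begin{equation}\label{eq:axiom}
(\cU \vee \cT)\big(\overline{a} \wedge {\bigvee}_i A_i\big) = \overline{a} \wedge {\bigvee}_i (\cU \wedge \cS)(A_i).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
With $a = 1$ and one-element families, \eqref{eq:axiom} says that $\cU \vee \cT = \cU \wedge \cS$. As $\cU$ lies between the two sides, this forces $\cT \leq \cU \leq \cS$. We may therefore assume these bounds in both directions, and \eqref{eq:axiom} becomes
\begin{equation}\label{eq:linear}
\cU\big(\overline{a} \wedge {\bigvee}_i A_i\big) = \overline{a} \wedge {\bigvee}_i \cU(A_i).
\end{equation}
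If $\cU = \Up_R$, then by \eqref{eq:JID} both sides take the value $\bigvee_{i,y} (a \wedge R(x,y) \wedge A_i(y))$ at $x$. Conversely, using \eqref{eq:linear} first with $a = 1$ and then with one-element families, we get
\[
\cU(A) = \cU\Big({\bigvee}_y \big(\overline{A(y)} \wedge I_y\big)\Big)
= {\bigvee}_y \cU\big(\overline{A(y)} \wedge I_y\big)
= {\bigvee}_y \big(\overline{A(y)} \wedge \cU(I_y)\big).
\]
Thus $\cU = \Up_R$ for $R(x,y) = \cU(I_y)(x)$, and $R$ is unique by \eqref{eq:single}.
\end{proof}

The following corollary is \cite[Theorem~4.8]{JK24}. Its cases $m = 0$ and $n = 0$ are Theorems~4.2 and~4.6 of that paper.

\begin{corollary}\label{cor:JK}
Let $\cU$, $\cS_1,\dots,\cS_n$ and $\cT_1,\dots,\cT_m$ be operators with $\cU \leq \cS_j$ for every $j$ and $\cT_k \leq \cU$ for every $k$. Then $\cU = \Up_R$ for a unique $L$-relation $R$ if and only if
\begin{equation}\label{eq:JK}
\cU\big(\overline{a} \wedge {\bigvee}_i A_i\big) = \overline{a} \wedge {\bigvee}_i
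\big((\cU \wedge \cS_1 \wedge \dots \wedge \cS_n) \vee \cT_1 \vee \dots \vee \cT_m\big)(A_i)
\end{equation}
for all $a \in L$ and all families $\{A_i\} \subseteq \FL$.
\end{corollary}

\begin{proof}
By the assumed bounds, the operator applied to $A_i$ on the right is $\cU$. Use Theorem~\ref{thm:axiom} with $\cS = \cT = \cU$.
\end{proof}

Unlike \eqref{eq:axiom}, equation \eqref{eq:JK} does not in general imply the bounds. This matters when the bounds are meant to express properties of $R$.

\begin{example}\label{exa:counter}
According to \cite[Corollary~4.9]{JK24}, dual operators $\cU$ and $\cL$ come from a reflexive, transitive, mediate, Euclidean and adjoint relation exactly when \eqref{eq:JK} holds with the operator
\begin{equation}\label{eq:old}
(\cU \wedge \cU\cU \wedge \cL\cU \wedge \cU\cL) \vee \id \vee \cU\cU
\end{equation}
on its right-hand side. Take $L = \{0,1\}$ and $U = \{p,q\}$, and let $R$ have the value $1$ everywhere except that $R(q,p) = 0$. Put $\cU = \Up_R$ and $\cL = \Lo_R$. Since $R$ is reflexive and transitive, $\id \leq \cU = \cU\cU$. The operator \eqref{eq:old} therefore equals $\cU$, and the proposed axiom holds. However, $R$ is the only relation inducing $\cU$, and it is not Euclidean, because $R(p,q) \wedge R(q,p)' = 1$ and $R(p,p)' = 0$.
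\end{example}

Theorem~\ref{thm:axiom} gives the intended characterization.

\begin{corollary}\label{cor:combined}
Let $\cU$ and $\cL$ be dual operators, and choose any set of the six properties named below. Let $\cT$ be the join of the operators attached to the chosen properties in the list
\[
\id \ \text{(reflexive)}, \qquad \cU\cU \ \text{(transitive)},
\]
and let $\cS$ be the meet of those attached to the chosen properties in the list
\[
\cU\cU \ \text{(mediate)}, \qquad \cL \ \text{(functional)}, \qquad
\cL\cU \ \text{(Euclidean)}, \qquad \cU\cL \ \text{(adjoint)}.
\]
The empty join is $A \mapsto \overline{0}$ and the empty meet is $A \mapsto \overline{1}$. Then \eqref{eq:axiom} holds for all $a$ and $\{A_i\}$ if and only if $\cU = \Up_R$ and $\cL = \Lo_R$ for a unique $L$-relation $R$ having the chosen properties.
\end{corollary}

\begin{proof}
If $\cU = \Up_R$, then $\cL = \Lo_R$ by duality, and by Proposition~\ref{prop:table} the bounds $\cT \leq \cU \leq \cS$ say precisely that $R$ has the chosen properties. The claim is now Theorem~\ref{thm:axiom}.
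\end{proof}

In particular, a correct axiom for the five properties of Example~\ref{exa:counter} is
\[
(\cU \vee \id \vee \cU\cU)\big(\overline{a} \wedge {\bigvee}_i A_i\big)
= \overline{a} \wedge {\bigvee}_i (\cU \wedge \cU\cU \wedge \cL\cU \wedge \cU\cL)(A_i).
\]

\begin{remark}
Single axioms for symmetric and serial relations were left open in \cite{JK24}; for the Heyting setting, see \cite{Pang20}. If the bounds need not be compositions of $\cU$ and $\cL$, the following properties can be added to the lists of Corollary~\ref{cor:combined}.

The symmetry of Proposition~\ref{prop:table} says that $R(x,y) \wedge R(y,x)' = 0$, that is, $R(x,y) \leq (R(y,x)' \Rightarrow 0)$. Since $\Up_R \leq \Up_Q$ is equivalent to $R \leq Q$, it is expressed by adding $\Up_Q$ to the second list, where $Q(x,y) = (\cU(I_x)(y)' \Rightarrow 0)$. For the condition $R(x,y) = R(y,x)$, take $Q(x,y) = \cU(I_x)(y)$ instead.

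For seriality in the sense that $\bigvee_y R(x,y) = 1$ for all $x$, add $A \mapsto \overline{c_A}$ to the first list, where $c_A = \bigwedge_y A(y)$. Indeed, seriality gives $c_A = \bigvee_y (R(x,y) \wedge c_A) \leq \Up_R(A)(x)$, and the choice $A = \overline{1}$ gives the converse. We do not treat the other two notions of seriality in \cite{JK24}.
\end{remark}

\section*{Some concluding remarks}

The proof of Theorem~\ref{thm:corr} uses no property of the involution, because the elements $R(x,z)'$ occur in it only as constants. It applies unchanged to any operator $\cS$ built from approximation operators, even of different relations, by composition and arbitrary joins and meets.

The left-hand side cannot be treated with the same freedom. By \cite[Example~3.27]{JK24}, the inequality $\Lo\Up \leq \Up$ may hold on all singletons and fail on another set, already for $L = \{0,1\}$.

\begin{thebibliography}{10}

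\bibitem{Belohlavek01}
Radim B\v{e}lohl\'avek.
\newblock Fuzzy closure operators.
\newblock {\em Journal of Mathematical Analysis and Applications}, 262:473--489, 2001.

\bibitem{Conradie17}
Willem Conradie, Alessandra Palmigiano, and Sumit Sourabh.
\newblock Algebraic modal correspondence: Sahlqvist and beyond.
\newblock {\em Journal of Logical and Algebraic Methods in Programming}, 91:60--84, 2017. arXiv:1606.06881.

\bibitem{Dubois90}
Didier Dubois and Henri Prade.
\newblock Rough fuzzy sets and fuzzy rough sets.
\newblock {\em International Journal of General Systems}, 17:191--209, 1990.

\bibitem{Goguen67}
Joseph~A. Goguen.
\newblock $L$-fuzzy sets.
\newblock {\em Journal of Mathematical Analysis and Applications}, 18:145--174, 1967.

\bibitem{JK24}
Jouni J\"arvinen and Michiro Kondo.
\newblock Relational correspondences for $L$-fuzzy rough approximations defined on De~Morgan Heyting algebras.
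\newblock {\em Soft Computing}, 28:903--916, 2024. arXiv:2307.16055.

\bibitem{Kock72}
Anders Kock.
\newblock Strong functors and monoidal monads.
\newblock {\em Archiv der Mathematik}, 23:113--120, 1972.

\bibitem{Lawvere73}
F.~William Lawvere.
\newblock Metric spaces, generalized logic, and closed categories.
\newblock {\em Rendiconti del Seminario Matematico e Fisico di Milano}, 43:135--166, 1973.

\bibitem{Liu13}
Guilong Liu.
\newblock Using one axiom to characterize rough set and fuzzy rough set approximations.
\newblock {\em Information Sciences}, 223:285--296, 2013.

\bibitem{Pang20}
Bin Pang and Ju-Sheng Mi.
\newblock Using single axioms to characterize $L$-rough approximate operators with respect to various types of $L$-relations.
\newblock {\em International Journal of Machine Learning and Cybernetics}, 11:1061--1082, 2020.

\bibitem{Pang19}
Bin Pang, Ju-Sheng Mi, and Wei Yao.
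\newblock $L$-fuzzy rough approximation operators via three new types of $L$-fuzzy relations.
\newblock {\em Soft Computing}, 23:11433--11446, 2019.

\bibitem{Pawlak82}
Zdzis{\l}aw Pawlak.
\newblock Rough sets.
\newblock {\em International Journal of Computer and Information Sciences}, 11:341--356, 1982.

\bibitem{Russo10}
Ciro Russo.
\newblock Quantale modules and their operators, with applications.
\newblock {\em Journal of Logic and Computation}, 20:917--946, 2010. arXiv:1002.0968.

\end{thebibliography}
\end{document}
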